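# How Many Bubbles Does the Stabilized P1-RT0-P0 Discretization of Poroelasticity Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilized P1-RT0-P0 discretization of Biot's model places a bubble on every unclamped face and then eliminates the bubbles, at the price of fill-in. We ask how many of them are needed. On the $m$-fold uniform refinement of any shape-regular simplicial mesh, the best inf-sup constant obtainable with bubbles on a fraction $\delta_d+\epsilon$ of the faces is of order $\epsilon$, for $C/m\le\epsilon\le1$. Here, $\delta_2=0$ in two dimensions and $\delta_3=1/4$ in three. For constant coefficients with $\lambda\ge0$, the best parameter-uniform condition number under the block diagonal preconditioner of Adler et al. is then of order $\epsilon^{-2}$. For general shape-regular mesh sequences, the critical fraction equals the density of nearly spurious P1-P0 pressure modes. In the plane, when boundary edges are asymptotically negligible, it is less than $1/3$. It is at most $1/6$ if no angle is below $45^\circ$, with equality for criss-cross meshes, and it is almost surely zero after a small random perturbation of the vertices.

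## 1. Introduction

The quasi-static Biot model describes an elastic porous solid saturated by a viscous fluid. On a domain $\Omega\subset\mathbb R^d$, $d=2,3$, the displacement $\mathbf u$, pore pressure $p$, and Darcy velocity $\mathbf w$ satisfy

$$
\begin{aligned}
-\operatorname{div}\big(2\mu\,\boldsymbol\varepsilon(\mathbf u)+\lambda(\operatorname{div}\mathbf u)\mathbf I\big)+\alpha\nabla p&=\rho\,\mathbf g,\\
\partial_t\big(M^{-1}p+\alpha\operatorname{div}\mathbf u\big)+\operatorname{div}\mathbf w&=f,\\
\mu_f\mathbf K^{-1}\mathbf w+\nabla p&=\rho_f\,\mathbf g .
\end{aligned}
$$

The coefficients are the Lamé parameters $\lambda\ge0$ and $\mu>0$, the Biot-Willis constant $\alpha>0$, the Biot modulus $M>0$, the viscosity $\mu_f>0$, and the symmetric positive definite permeability $\mathbf K$. All are taken constant.

For small permeability and large $M$, each time step resembles a Stokes problem, and the P1-RT0-P0 discretization inherits the instability of the P1-P0 pair. Rodrigo et al. [14] cure this by adding the face bubbles of Bernardi and Raugel [3], replacing the bubble block by a diagonal matrix, and condensing it. Adler et al. [1] construct parameter-robust block preconditioners for the resulting system. They note that condensation restores the original number of unknowns but not the original sparsity: in their three-dimensional example, a displacement row can grow from 37 to 81 nonzeros. Since each bubble brings its own fill-in, it is natural to ask which fraction of the faces must carry one.

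The closest earlier work is the local jump stabilization of Kechkar and Silvester [7], which acts only inside macroelements. For macroelements of four triangles, this is asymptotically half of the edges. Brezzi and Fortin [5] give an abstract framework for stabilizing only the uncontrolled part of the pressure, and Knobloch and Tobiska [8] discard superfluous enrichment functions for the Q1-Q1 pair. Constraint counts and exact spurious modes of P1-P0 are classical [12, 13]. To our knowledge, neither the minimal fraction of stabilized faces nor its relation to the inf-sup constant has been determined.

We determine both on uniformly refined meshes. In two dimensions, any positive fraction of the edges suffices. In three dimensions, the threshold is one face in four. In both cases, the best inf-sup constant is comparable to the distance from the threshold, once that distance exceeds a multiple of the refinement ratio $1/m$. On general shape-regular meshes, we reduce the question to counting small singular values of the P1-P0 divergence, and we estimate that count in the plane.

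The faces are selected by the barrier method of Batson, Spielman, and Srivastava [2], in a form close to the fixed-block selection of Xie and Xu [16]. The planar estimates use separators [10], Schumaker's vertex-ordering argument for splines [15], and generic area rigidity [6].

Section 2 defines the discretization for an arbitrary set of bubbles. Section 3 contains the stability results, and Section 4 transfers them to the preconditioned system. Conclusions are drawn in Section 5, and the longer proofs are collected in three appendices.

## 2. Three-Field Discretization with a Subset of the Bubbles

Let $\Omega$ be a bounded, connected Lipschitz polytope. Its boundary consists of a clamped, impermeable part $\Gamma_c$ and a traction-free, drained part $\Gamma_t$, both of positive measure. Let $\mathcal T_h$ be a shape-regular simplicial mesh that resolves this partition, and let $\mathcal F$ be the set of faces (edges, if $d=2$) not contained in $\overline\Gamma_c$.

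We write $N$ for the number of elements, $N_F=\#\mathcal F$, $N_V\ge1$ for the number of vertices outside $\overline\Gamma_c$, and $N_\partial$ for the number of boundary faces. Then,

$$N\le N_F\le(d+1)N,\qquad N_F=\tfrac{d+1}{2}N+O(N_\partial).$$

The positive constants $c,C$, and those hidden in $\lesssim$, $\simeq$, and $O(\cdot)$, depend only on $\Omega$, $\Gamma_c$, and the shape regularity.

Let $\mathbf V_{h,1}$, $Q_h$, and $\mathbf W_h$ be the P1, P0, and RT0 spaces, with the essential conditions on $\Gamma_c$. The bubble $\boldsymbol\Phi_e$ of a face $e$ is its unit normal times the product of the hat functions of its vertices. For $S\subset\mathcal F$, the displacement space is

$$\mathbf V_S=\mathbf V_{h,1}\oplus\operatorname{span}\{\boldsymbol\Phi_e:e\in S\}.$$

We keep the matrix notation of [1], with subscripts $l$ and $b$ for linear and bubble components. The blocks $A_{ll},A_{bl},A_{bb}$ represent

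$$a(\mathbf u,\mathbf v)=2\mu(\boldsymbol\varepsilon(\mathbf u),\boldsymbol\varepsilon(\mathbf v))+\lambda(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v),$$

and $B_l,B_b,B_{\mathbf w}$ represent $-(\operatorname{div}\cdot\,,q)$. The matrices $M_p$ and $M_{\mathbf w}$ represent $(p,q)$ and $(\mu_f\mathbf K^{-1}\mathbf w,\mathbf r)$. Take a backward Euler step of size $\tau$, replace $A_{bb}$ by $D_{bb}=(d+1)\operatorname{diag}(A_{bb})$, and eliminate the bubbles. This gives

$$
\mathcal A_S^E=\begin{pmatrix}A^E_{\mathbf u}&\alpha(B^E_{\mathbf u})^T&0\\-\alpha B^E_{\mathbf u}&A_p^E&-\tau B_{\mathbf w}\\0&\tau B_{\mathbf w}^T&\tau M_{\mathbf w}\end{pmatrix},\tag{2.1}
$$

where, with $C_b=B_bD_{bb}^{-1}B_b^T$,

$$A^E_{\mathbf u}=A_{ll}-A_{bl}^TD_{bb}^{-1}A_{bl},\qquad B^E_{\mathbf u}=B_l-B_bD_{bb}^{-1}A_{bl},\qquad A_p^E=M^{-1}M_p+\alpha^2C_b .$$

The scheme of [1, 14] is the case $S=\mathcal F$. Each bubble modifies only the unknowns of at most two elements, so $\mathcal A_S^E$ differs from the unstabilized matrix in $O(\#S)$ entries.

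## 3. Well-Posedness

Let $\|\cdot\|$ be the $L^2$ norm and $|\cdot|_1$ the $H^1$ seminorm. For $\mathbf v=\mathbf v_l+\sum_e c_e\boldsymbol\Phi_e$, set

$$\|\mathbf v\|_*^2=|\mathbf v_l|_1^2+\sum_e c_e^2|\boldsymbol\Phi_e|_1^2 .$$

Elementwise scaling gives $\|\mathbf v\|_*\simeq|\mathbf v|_1$. The quantity of interest is

$$\beta(S)=\inf_{0\ne q\in Q_h}\ \sup_{0\neq\mathbf v\in\mathbf V_S}\frac{(\operatorname{div}\mathbf v,q)}{\|\mathbf v\|_*\|q\|}.$$

Section 4 shows that it governs the parameter-uniform well-posedness of (2.1).

Let $P_h$ be the $L^2$ projection onto $Q_h$. Let $G_S:Q_h\to Q_h$ be the product of $P_h\operatorname{div}:(\mathbf V_S,\|\cdot\|_*)\to Q_h$ with its adjoint. Then, $\beta(S)^2=\lambda_{\min}(G_S)$ and

$$G_S=G_\emptyset+\sum_{e\in S}g_e\otimes g_e,\qquad g_e=\frac{P_h\operatorname{div}\boldsymbol\Phi_e}{|\boldsymbol\Phi_e|_1},\qquad\|g_e\|\simeq1.\tag{3.1}$$

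The stability of the Bernardi-Raugel pair [3, 14] states that

$$cI\le G_{\mathcal F}\le CI.\tag{3.2}$$

Denote by $n_S(s)$ the number of eigenvalues of $G_S$ smaller than $s^2$. Thus, $n(s):=n_\emptyset(s)$ counts the nearly spurious pressure modes of P1-P0. By the min-max principle,

$$N-n_S(s)=\max\{\dim \mathbf U:\ \mathbf U\subset\mathbf V_S,\ \|P_h\operatorname{div}\mathbf v\|\ge s\|\mathbf v\|_*\text{ on }\mathbf U\}.\tag{3.3}$$

Let $\nu(s)$ be the largest dimension of a subspace of $\mathbf V_{h,1}$ whose nonzero elements satisfy $\|\operatorname{div}\mathbf v\|<s|\mathbf v|_1$. An operator and its adjoint have the same nonzero singular values, so

$$n(s)=N-dN_V+\nu(s),\qquad s>0.\tag{3.4}$$

**Remark.** On an interior face of diameter $h_e$, we have $(g_e,q)^2\simeq h_e\|[q]\|_{L^2(e)}^2$. Hence, $\beta(S)$ also measures the pressure control provided by jump penalties of the usual size on $S$.

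### 3.1. Arbitrary Meshes

The following selection lemma is proved in Appendix A by a greedy algorithm.

**Lemma 3.1.** *Let $S_0\subset\mathcal F$, let $t,\theta\in(0,1]$, and set $\Theta=t^2\operatorname{tr}(G_{S_0}+t^2I)^{-1}$. There is a set $S\supset S_0$ with*

$$\#S\le\#S_0+(1+\theta)(\Theta+t^2N_F)+1,\qquad\beta(S)^2\gtrsim\theta t^2 .$$

It shows that about one bubble per nearly spurious mode is both necessary and sufficient.

**Theorem 3.2.** *Every $S\subset\mathcal F$ satisfies $\#S\ge n(\beta(S))$. Conversely, for all $s,\epsilon\in(0,1]$, there is a set $S$ with*

$$\#S\le n(s)+\epsilon N+1,\qquad\beta(S)\gtrsim\epsilon s.$$

*Proof.* Suppose that $n(s)>\#S$. The eigenvectors of $G_\emptyset$ with eigenvalues below $s^2$ then have a nonzero combination orthogonal to all $g_e$, $e\in S$. By (3.1), $\beta(S)<s$. This proves the first claim.

For the second, apply Lemma 3.1 with $S_0=\emptyset$, $\theta=\epsilon/2$, and $t^2=\epsilon s^2/15$. We have $\Theta\le n(s)+\epsilon N/15$ and $t^2N_F\le4\epsilon N/15$. Since $n(s)\le N$, both bounds follow. ∎

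Consider a uniformly shape-regular sequence of meshes with $N\to\infty$. Its *critical fraction* $\delta_*$ is the infimum of $\limsup\#S/N_F$ over all choices of one set $S$ per mesh for which $\inf\beta(S)>0$. Theorem 3.2 identifies it at once.

**Corollary 3.3.** *For every such sequence, $\displaystyle\delta_*=\lim_{s\downarrow0}\ \limsup_{N\to\infty}\ n(s)/N_F$.*

### 3.2. Uniformly Refined Meshes

For a permutation $\pi$ of $\{1,\dots,d\}$, let

$$T_\pi=\operatorname{conv}\{0,\ \mathbf e_{\pi_1},\ \mathbf e_{\pi_1}+\mathbf e_{\pi_2},\ \dots,\ \mathbf e_1+\dots+\mathbf e_d\}.$$

The simplices $z+T_\pi$, $z\in\mathbb Z^d$, divide $\widehat K=\{m\ge x_1\ge\dots\ge x_d\ge0\}$ into $m^d$ elements. The *$m$-fold uniform (Freudenthal) refinement* of a coarse mesh is obtained by mapping this subdivision affinely onto each coarse simplex. Examples are the usual grids of squares cut into two triangles and of cubes cut into six tetrahedra.

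The next theorem is our main result.

**Theorem 3.4.** *Let $\mathcal T_h$ be the $m$-fold uniform refinement of a shape-regular mesh. Set $\delta_2=0$, $\delta_3=1/4$, and*

$$\beta_{\rm opt}(\epsilon)=\max\{\beta(S):\ \#S\le(\delta_d+\epsilon)N_F\}.$$

*Then, $\beta_{\rm opt}(\epsilon)\lesssim\epsilon+1/m$ for all $\epsilon\ge0$, and there is a constant $C_0$ such that*

$$\beta_{\rm opt}(\epsilon)\simeq\epsilon\qquad\text{for }C_0/m\le\epsilon\le1.$$

*The constants are independent of $m$ and of the number of coarse elements. In particular, $\delta_*=\delta_d$ as $m\to\infty$, and no uniformly stable choice attains this fraction.*

The proof is in Appendix B. In three dimensions, the first quarter of the faces is explicit: three faces in each lattice cube join its six tetrahedra into three square pyramids. The remaining faces are chosen by Lemma 3.1.

### 3.3. Unstructured Planar Meshes

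On other meshes, the critical fraction depends on the geometry.

**Theorem 3.5.** *Let $d=2$, and consider a uniformly shape-regular sequence of meshes with $N$ strictly increasing and $N_\partial/N\to0$.*

*(a) The critical fraction satisfies $\delta_*\le\frac13-c$.*

*(b) If all angles lie in $[\pi/k,\pi/2]$ for an integer $k\ge4$, then $\delta_*\le\frac{k-3}{3(k-2)}$. In particular, $\delta_*\le\frac16$ if no angle is below $\pi/4$. Equality holds for criss-cross meshes, that is, square grids with both diagonals drawn.*

*(c) Move each interior vertex $z$, independently and uniformly, within the disc of radius $\eta h_z$ about it. Here, $h_z$ is the length of the shortest edge at $z$, and $\eta>0$ is any fixed number small enough to preserve shape regularity. Then, $\delta_*=0$ almost surely.*

*(d) If the meshes are quasi-uniform of size $h$, then every $S$ satisfies $\beta(S)^2\lesssim\#S/N+h$, with a constant that also depends on the quasi-uniformity.*

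The proof is in Appendix C. By (a), fewer than one bubble per vertex suffices asymptotically, where the original scheme uses three. By (d), $o(N)$ bubbles never suffice on quasi-uniform meshes.

## 4. Block Preconditioners

Let $\zeta^2=\lambda+2\mu/d$ and $c_p^{-1}=\alpha^2/\zeta^2+1/M$. The block diagonal preconditioner of [1], formed with the bubbles in $S$, is the inverse of

$$\mathcal D_S^E=\operatorname{diag}\big(A^E_{\mathbf u},\ \ c_p^{-1}M_p+\alpha^2C_b,\ \ \tau M_{\mathbf w}+\tau^2c_pB_{\mathbf w}^TM_p^{-1}B_{\mathbf w}\big).$$

Related parameter-weighted norms appear in [9]. Let $\kappa_S$ be the condition number of $(\mathcal D_S^E)^{-1}\mathcal A_S^E$ in the norm induced by $\mathcal D_S^E$.

**Theorem 4.1.** *For every $S\subset\mathcal F$,*

$$\sup\kappa_S\simeq\beta(S)^{-2},$$

*where the supremum is over all $\tau>0$ and all coefficients admitted in Section 1. Both sides are infinite if $\beta(S)=0$.*

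*Proof.* Write $\beta=\beta(S)$ and $B_{\mathbf u}=(B_b\ \ B_l)$. Let $A^D$ be the elasticity matrix with $A_{bb}$ replaced by $D_{bb}$. An element supports at most $d+1$ bubbles, so $A_{bb}\le D_{bb}$. Therefore,

$$\zeta^2\|\operatorname{div}\mathbf v\|^2\le a(\mathbf v,\mathbf v)\le\|\mathbf v\|_{A^D}^2\lesssim\zeta^2\|\mathbf v\|_*^2 .$$

Block elimination gives

$$\Sigma:=B_{\mathbf u}(A^D)^{-1}B_{\mathbf u}^T=B^E_{\mathbf u}(A^E_{\mathbf u})^{-1}(B^E_{\mathbf u})^T+C_b .$$

The preceding inequalities imply $\beta^2\zeta^{-2}M_p\lesssim\Sigma\le\zeta^{-2}M_p$. With $|p|^2=c_p^{-1}\|p\|^2$, it follows that

$$\beta^2|p|^2\lesssim\alpha^2\|(B^E_{\mathbf u})^Tp\|^2_{(A^E_{\mathbf u})^{-1}}+\|p\|^2_{A_p^E}\le|p|^2.\tag{4.1}$$

In particular, the pressure block of $\mathcal D_S^E$ lies between $c_p^{-1}M_p$ and $2c_p^{-1}M_p$. By (4.1) and the Cauchy-Schwarz inequality, the preconditioned operator has norm $O(1)$. Its first diagonal block shows that this norm is at least one.

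Now suppose that $\mathbf x=(\mathbf u,p,\mathbf w)$ and that $\mathcal A_S^E\mathbf x$ has dual norm at most one. Testing with $\mathbf x$ gives

$$E^2:=\|\mathbf u\|^2_{A^E_{\mathbf u}}+\|p\|_{A_p^E}^2+\tau\|\mathbf w\|^2_{M_{\mathbf w}}\le\|\mathbf x\|_{\mathcal D_S^E}.$$

The first block row and the lower bound in (4.1) yield $\beta|p|\lesssim1+E$. The upper bound in (4.1) implies

$$\alpha c_p^{1/2}\|B^E_{\mathbf u}\mathbf u\|_{M_p^{-1}}\le\|\mathbf u\|_{A^E_{\mathbf u}},\qquad c_p^{1/2}\|A_p^Ep\|_{M_p^{-1}}\le\|p\|_{A_p^E}.$$

The second block row then yields $\tau c_p^{1/2}\|B_{\mathbf w}\mathbf w\|_{M_p^{-1}}\lesssim1+E$. Altogether, $\beta^2\|\mathbf x\|^2_{\mathcal D_S^E}\lesssim1+\|\mathbf x\|_{\mathcal D_S^E}$. Since $\beta\lesssim1$, this proves $\kappa_S\lesssim\beta^{-2}$.

For the converse, take $\lambda=0$. Korn's inequality gives $\|\mathbf v\|_{A^D}\simeq\zeta\|\mathbf v\|_*$, so there is $p\ne0$ with $\Sigma p=\sigma\zeta^{-2}M_pp$ and $\sigma\lesssim\beta^2$. For $\mathbf x=(-\alpha(A^E_{\mathbf u})^{-1}(B^E_{\mathbf u})^Tp,\ p,\ 0)$,

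$$\mathcal A_S^E\mathbf x=\big(0,\ (\sigma\alpha^2\zeta^{-2}+M^{-1})M_pp,\ \tau B_{\mathbf w}^Tp\big).$$

As $M\to\infty$ and $\mathbf K\to0$, the ratio of the dual norm of this vector to $\|\mathbf x\|_{\mathcal D_S^E}$ has upper limit at most $\sigma$. Hence, $\sup\kappa_S\gtrsim\beta^{-2}$. ∎

Combining Theorems 3.4 and 4.1 gives the trade-off between the number of bubbles and the conditioning.

**Corollary 4.2.** *On the meshes of Theorem 3.4, for $C_0/m\le\epsilon\le1$,*

$$\min_{\#S\le(\delta_d+\epsilon)N_F}\ \sup\kappa_S\simeq\epsilon^{-2}.$$

*If $\#S\le\delta_dN_F$, then $\sup\kappa_S\gtrsim m^2$.*

On these meshes in two dimensions, it therefore suffices to change $O(\epsilon N)$ entries of the unstabilized matrix to obtain a preconditioned condition number $O(\epsilon^{-2})$ for all parameters.

## 5. Conclusions

Most of the bubbles in the stabilized discretization are not needed for parameter-robust well-posedness on uniformly refined meshes. The critical fraction there is zero in two dimensions and one quarter in three. The loss of stability near these values is determined up to constant factors.

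Several questions remain. The supremum of the critical fraction over the planar sequences of Theorem 3.5 lies in $[1/6,1/3]$, and we have not determined it. The stability constants behind parts (a)–(c) of that theorem come from compactness and are not explicit. The greedy selection uses dense linear algebra, so a cheaper rule would be valuable. Finally, we have not studied discretization errors or timings.

## Appendix A. Proof of Lemma 3.1

The argument is a variant of the barrier proofs in [2, 16], started from a negative barrier.

By (3.2), $G_{\mathcal F}\le\Lambda I$ for a constant $\Lambda\ge1$. For the current set $S$, put

$$A=G_{\mathcal F}^{-1/2}G_SG_{\mathcal F}^{-1/2},\qquad y_e=G_{\mathcal F}^{-1/2}g_e,\qquad W=I-A=\sum_{e\notin S}y_e\otimes y_e,$$

and let $j=\#(\mathcal F\setminus S)$. For $\ell<\lambda_{\min}(A)$, define

$$\Psi(A,\ell)=\operatorname{tr}W(A-\ell I)^{-1}=(1-\ell)\operatorname{tr}(A-\ell I)^{-1}-N .$$

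With the step size $\sigma=(N_F+\Lambda\Theta/t^2)^{-1}$, we maintain

$$\ell<\lambda_{\min}(A),\qquad\sigma\big(j+1+\Psi(A,\ell)\big)\le1-\ell.\tag{A.1}$$

Start from $S=S_0$ and $\ell=-t^2/\Lambda$. The ordered eigenvalues of $A$ are at least those of $G_{S_0}/\Lambda$. Thus, $\operatorname{tr}(A-\ell I)^{-1}\le\Lambda\Theta/t^2$, and (A.1) holds.

If $W=0$ at some stage, then $G_S=G_{\mathcal F}$ and we stop. Otherwise, $j\ge1$ and $\Psi:=\Psi(A,\ell)>0$. We show that one face can be added so that (A.1) holds with $\ell'=\ell+\sigma$.

Let $a=\lambda_{\min}(A)$. From $(1-a)/(a-\ell)\le\Psi$, we obtain

$$a-\ell\ge\frac{1-\ell}{1+\Psi}>\sigma,$$

so $\ell'<a$. Set $R=(A-\ell I)^{-1}$, $R'=(A-\ell'I)^{-1}$, and $\Psi'=\Psi(A,\ell')$. The matrices $W,R,R'$ commute, and $R'=R+\sigma RR'$. Hence,

$$\Delta:=\Psi'-\Psi=\sigma\operatorname{tr}WRR'.$$

The Cauchy-Schwarz inequality gives $(\operatorname{tr}WRR')^2\le\Psi\operatorname{tr}WRR'^2$, and therefore

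$$\operatorname{tr}WR'^2=\operatorname{tr}WRR'+\sigma\operatorname{tr}WRR'^2\ge\frac{\Delta}{\sigma}+\frac{\Delta^2}{\sigma\Psi}=\frac{\Delta\Psi'}{\sigma\Psi}.$$

By (A.1), $1-\ell'\ge\sigma(j+\Psi)$. Since $\Psi'\ge\Psi$, we conclude that $(1-\ell')\operatorname{tr}WR'^2\ge\Delta(j+\Psi')$. Equivalently,

$$\sum_{e\notin S}(1-\ell')\|R'y_e\|^2\ge\Delta\sum_{e\notin S}\big(1+(R'y_e,y_e)\big).$$

Choose a face $e$ for which the corresponding terms satisfy this inequality. By the Sherman-Morrison formula,

$$\Psi(A+y_e\otimes y_e,\ell')=\Psi'-\frac{(1-\ell')\|R'y_e\|^2}{1+(R'y_e,y_e)}\le\Psi .$$

As $j$ decreases by one, (A.1) is preserved.

After $\lceil(1+\theta)(\Theta+t^2N_F)\rceil$ steps, the barrier has advanced by at least $(1+\theta)t^2/\Lambda$. Then, $G_S\ge(\theta t^2/\Lambda)G_{\mathcal F}$, and (3.2) completes the proof. ∎

## Appendix B. Proof of Theorem 3.4

Counting lattice points in $\widehat K$ gives $N_\partial\lesssim N/m$ and $N_V=N/d!+O(N/m)$. Hence,

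$$N-dN_V=\delta_dN_F+O(N/m).\tag{B.1}$$

Let $F(\hat x)=J\hat x+b$ map $\widehat K$ onto a coarse simplex. A P1 field $\hat{\mathbf v}$ vanishing on $\partial\widehat K$ defines $\mathbf v\in\mathbf V_{h,1}$ by $\mathbf v\circ F=J\hat{\mathbf v}$ and extension by zero. Since $(\nabla\mathbf v)\circ F=J(\nabla\hat{\mathbf v})J^{-1}$, the divergence is preserved, and the size of the gradient changes by a bounded factor. Thus, P1 fields may be constructed on $\widehat K$, independently for each coarse simplex.

### B.1. The Upper Bound

For an integer $1\le L\le cm$, let $\phi$ be the P1 function equal to $\max(0,1-|z_1|/L)$ at the lattice points of the $x_1$-axis and zero at all other lattice points. Every element has an edge parallel to $\mathbf e_1$, so $|\operatorname{div}(\phi\mathbf e_1)|\le1/L$. The support lies in $[-L,L]\times[-1,1]^{d-1}$, and $|\phi|_1^2\gtrsim L$. Hence,

$$\|\operatorname{div}(\phi\mathbf e_1)\|\lesssim L^{-1}|\phi\mathbf e_1|_1 .$$

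The simplex $\widehat K$ contains at least $cm^d/L$ lattice translates of this field with disjoint supports. By (3.4) and (B.1),

$$n(C/L)\ge(\delta_d+c/L-C/m)N_F .$$

Take $L=\lfloor c_1/(\epsilon+1/m)\rfloor$, with $c_1$ sufficiently small. If $L\ge1$, the right-hand side exceeds $(\delta_d+\epsilon)N_F$, and Theorem 3.2 gives $\beta_{\rm opt}(\epsilon)\le C/L\lesssim\epsilon+1/m$. If $L=0$, the same bound follows from (3.2).

### B.2. The Lower Bound

For $d=2$, let $S_0=\emptyset$. For $d=3$, let $\widehat K_0$ be the union of the unit lattice cubes contained in $\widehat K$. In each of these cubes, select the translates of the faces

$$T_{123}\cap T_{213},\qquad T_{231}\cap T_{321},\qquad T_{312}\cap T_{132},$$

and let $S_0$ consist of their images in all coarse simplices. The supports of the corresponding bubbles are nonoverlapping pyramids. In both dimensions, $\#S_0=\delta_dN_F+O(N/m)$.

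**Lemma B.1.** *For all $s>0$, $n_{S_0}(s)\lesssim(s+1/m)N$.*

*Proof.* It suffices to prove $n_{S_0}(cs)\lesssim(s+1/m)N$ for $s\le1$. We construct a large subspace for use in (3.3).

*The symbol.* Extend a P1 field vanishing on $\partial\widehat K$ by zero to $[0,m]^d$, and then periodically. Write its nodal values as

$$\hat{\mathbf v}(z)=\sum_XX^zu(X),$$

where $X=(X_1,\dots,X_d)$ ranges over tuples of $m$th roots of unity and $u=u(X)\in\mathbb C^d$. The divergence on $z+T_\pi$ is $\sum_XX^zD_\pi$, where

$$D_\pi=\sum_{j=1}^dX_{\pi_1}\cdots X_{\pi_{j-1}}(X_{\pi_j}-1)u_{\pi_j}.$$

Put $X_0=X_1\cdots X_d$ and $u_0=0$. Let $a_i=|X_i-1|$, and let $\underline a$ and $\overline a$ be the minimum and maximum of $a_0,\dots,a_d$. With $D=(D_\pi)_\pi$, Parseval's identity gives

$$|\hat{\mathbf v}|_1^2\lesssim m^d\sum_X\overline a^2|u|^2,\qquad\|\operatorname{div}\hat{\mathbf v}\|^2\simeq m^d\sum_X|D|^2.\tag{B.2}$$

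If $\omega$ denotes any ordering of the remaining indices, then direct substitution shows that

$$D_{ij\omega}-D_{ji\omega}=(X_i-1)(X_j-1)(u_j-u_i),$$

$$X_iD_{\omega i}-D_{i\omega}=(X_0-1)(X_i-1)u_i .$$

Thus, $a_ia_j|u_i-u_j|\le2|D|$ for all $0\le i,j\le d$. Choose $j$ with $a_j=\overline a$ and use $|u_i|\le|u_i-u_j|+|u_0-u_j|$. This yields

$$\underline a\,\overline a\,|u|\lesssim|D|.\tag{B.3}$$

*Two dimensions.* Require $u(X)=0$ whenever $\underline a<s$. This imposes $O(m+sm^2)$ linear conditions on a space of dimension $m^2-O(m)$. On the remaining subspace, (B.2) and (B.3) give $\|\operatorname{div}\hat{\mathbf v}\|\gtrsim s|\hat{\mathbf v}|_1$. Summing over the coarse triangles and applying (3.3) proves the lemma.

*Three dimensions.* We first show that the pyramid averages of the divergence already control the P1 field on a large subspace. Define

$$r_3=D_{123}+D_{213},\qquad Z_3=D_{123}-D_{213},$$

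and obtain $r_1,Z_1$ and $r_2,Z_2$ by cyclic permutation of the indices. Since $D_{213}-D_{231}=-X_2Z_2$, we have $r_3-r_1=Z_1-2X_2Z_2+Z_3$. Together with its cyclic permutations, this reads

$$
H(X)Z=\begin{pmatrix}r_2-r_3\\r_3-r_1\\r_1-r_2\end{pmatrix},\qquad H(X)=\begin{pmatrix}-2X_1&1&1\\1&-2X_2&1\\1&1&-2X_3\end{pmatrix}.\tag{B.4}
$$

With $Y=1+X_1+X_2+X_3$, the determinant is $2(Y-4X_0)$. The number $16-|Y|^2$ is the sum of the squared pairwise distances between $1,X_1,X_2,X_3$. Using also $a_0\le a_1+a_2+a_3$, we find

$$|\det H|\ge2(4-|Y|)\ge\tfrac14(16-|Y|^2)\ge\tfrac14(a_1^2+a_2^2+a_3^2)\gtrsim\overline a^2 .$$

At $X=(1,1,1)$, every entry of the adjugate of $H$ equals $3$. That matrix annihilates the right-hand side of (B.4), whose entries sum to zero. For general $X$, the adjugate differs from it by $O(\overline a)$. Cramer's rule therefore gives $\overline a|Z|\lesssim|r|$. Since $|D|\lesssim|r|+|Z|$ and $\overline a\le2$, (B.3) implies

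$$(\underline a\,\overline a)\ \overline a\,|u|\lesssim|r|.\tag{B.5}$$

Next, we count the frequencies with $\underline a\,\overline a<s$. Any three of $X_0,\dots,X_3$ determine the fourth. Fix the index $i$ attaining $\underline a$, and two other indices $j,k$. The case $X_j=X_k=1$ contributes at most $m$ frequencies. For each other pair $(X_j,X_k)$, there are at most $1+Cms/\max(a_j,a_k)$ choices of $X_i$. Summing over these pairs, we have

$$\sum\frac1{\max(a_j,a_k)}\lesssim\sum_{\xi\in\mathbb Z^2,\ 0<|\xi|\le m}\frac m{|\xi|}\lesssim m^2.$$

The total is therefore $O(m^2+sm^3)$.

Consider the P1 fields supported in $\widehat K_0$ whose coefficients vanish at these frequencies. Their images in all coarse simplices span a space $\mathbf U$ of dimension at least $N/2-C(s+1/m)N$. Let $\Pi$ average over each pyramid and vanish elsewhere. The pyramid averages have symbols $r_i/2$, so (B.2) and (B.5) give

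$$\|\Pi\operatorname{div}\mathbf v_l\|\gtrsim s|\mathbf v_l|_1,\qquad\mathbf v_l\in\mathbf U .$$

Let $\mathbf v=\mathbf v_l+\mathbf v_b$, where $\mathbf v_l\in\mathbf U$ and $\mathbf v_b$ is any combination of the bubbles in $S_0$. Each bubble vanishes on the boundary of its pyramid, so $\Pi\operatorname{div}\mathbf v_b=0$. Hence, $s|\mathbf v_l|_1\lesssim\|P_h\operatorname{div}\mathbf v\|$. The functions $g_e$, $e\in S_0$, are mutually orthogonal, so also

$$\|\mathbf v_b\|_*\simeq\|P_h\operatorname{div}\mathbf v_b\|\lesssim\|P_h\operatorname{div}\mathbf v\|+|\mathbf v_l|_1 .$$

Thus, $\|P_h\operatorname{div}\mathbf v\|\gtrsim s\|\mathbf v\|_*$ on a space of dimension $\dim\mathbf U+\#S_0\ge N-C(s+1/m)N$. The lemma follows from (3.3). ∎

To finish the proof of Theorem 3.4, observe that Lemma B.1 gives

$$\Theta=\int_0^\infty n_{S_0}(s)\frac{2st^2}{(s^2+t^2)^2}\,ds\lesssim(t+1/m)N .$$

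Lemma 3.1, with $\theta=1$, then provides a set $S$ with

$$\#S\le\big(\delta_d+C_1(t+1/m)\big)N_F,\qquad\beta(S)\gtrsim t,$$

for a constant $C_1\ge1$. Take $C_0=2C_1$ and $t=\epsilon/C_0$. ∎

## Appendix C. Proof of Theorem 3.5

We use two published results.

**Planar separators [10].** For $L\ge1$, one can delete $O(v/\sqrt L)$ vertices from a planar graph with $v$ vertices so that every remaining component has at most $L$ vertices.

**Generic area rigidity [6, Corollary 1.3].** For a triangulated disc with three boundary vertices, the differentials of the triangle areas with respect to the vertex positions are linearly independent at generic positions.

The second result is closely related to Billera's generic dimension formula for splines [4]. Every planar mesh is a subcomplex of such a disc, so the independence holds for any set of its triangles.

### C.1. Localization

Summing angles gives $N=2N_V+O(N_\partial)$, and so $N_F=3N_V+O(N_\partial)$. Fix $L$ and set $R_L=N/\sqrt L+N_\partial$. Delete a separator, the boundary vertices, and the neighbors of the boundary vertices. Vertex degrees are bounded, so $O(R_L)$ vertices are deleted.

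For a remaining component $U$, let the *patch* $\mathcal T_U$ consist of the triangles with a vertex in $U$. Let $\partial U$ be the set of their other vertices, all of which were deleted. Distinct patches share no triangle, and $\sum_U\#\partial U\lesssim R_L$.

Let $\mathbf V(U)$ be the space of P1 fields vanishing at all vertices outside $U$. Let $\mathbf Z(U)$ be its divergence-free subspace, and $\nu_U(s)$ the analogue of $\nu(s)$ on $\mathbf V(U)$. The direct sum of the spaces $\mathbf V(U)$ has codimension $O(R_L)$ in $\mathbf V_{h,1}$, and it is orthogonal for both $|\mathbf v|_1^2$ and $\|\operatorname{div}\mathbf v\|^2$. By (3.4),

$$n(s)\le\sum_U\nu_U(s)+CR_L,\tag{C.1}$$

with $C$ independent of $L$.

For fixed $L$, there are finitely many combinatorial types of patches, even with some vertices marked. Normalize each patch by a translation and a dilation, so that a chosen edge starts at the origin and has length one. Patches are connected through edges, so the vertex positions of each type have compact closure. In every limit configuration, the triangles are nondegenerate, obey the same angle bounds, and tile a neighborhood of each $z\in U$.

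The two quadratic forms, defined triangle by triangle, are continuous on this closure, and $|\mathbf v|_1^2$ is positive definite. Their generalized eigenvalues are therefore continuous. Consequently, if $b(U)$ depends only on the marked type, then

$$\dim\mathbf Z(U)\le b(U)\text{ on the closure}\quad\Longrightarrow\quad\nu_U(s_L)\le b(U),\tag{C.2}$$

for some $s_L>0$ that is common to all patches in the sequence.

### C.2. Proof of (a)

Choose a set $\mathcal I$ of vertices whose closed stars are pairwise disjoint and do not meet $\partial\Omega$. A greedy choice gives $\#\mathcal I\ge cN-CN_\partial$. Mark these vertices.

The stars are disjoint closed discs in $\Omega$, so their complement is connected. The triangles outside the stars are therefore connected through edges, and they contain every unmarked vertex. List them, beginning with a triangle that has a boundary edge, so that each shares an edge with an earlier one.

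A field in $\mathbf Z(U)$ vanishes on that boundary edge. Whenever a triangle in the list introduces a new vertex of $U$, its divergence constraint determines one component of the value there. The value at a marked vertex of $U$ is determined by its neighbors, because the gradients of its hat function span $\mathbb R^2$. Thus,

$$\dim\mathbf Z(U)\le\#(U\setminus\mathcal I).$$

The same list of triangles proves this for every limit configuration of the same marked type. By (C.1) and (C.2),

$$n(s_L)\le N_V-\#\mathcal I+CR_L\le(\tfrac13-c)N_F+CR_L .$$

Apply Corollary 3.3 and let $L\to\infty$. ∎

### C.3. Proof of (b)

We follow the ordering argument of [15]. Let $\mathcal E$ be the set of edges with an endpoint in $U$. By planarity, $\#\mathcal E\le3(\#U+\#\partial U)$.

For $\mathbf v\in\mathbf Z(U)$, continuity and zero divergence imply that the jump of $\nabla\mathbf v$ across $e\in\mathcal E$ has the form $c_e\,\mathbf t_e\otimes\mathbf n_e$. Here, $\mathbf t_e$ and $\mathbf n_e$ are the unit tangent and normal. The numbers $c_e$ determine $\mathbf v$ on the patch up to an affine field, and they satisfy

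$$\sum_{e\ni z}\pm c_e\,\mathbf t_e\otimes\mathbf n_e=0,\qquad z\in U.\tag{C.3}$$

Choose a linear height function that is nonconstant on every edge, and let $d_z$ be the number of edges descending from $z$. Two consecutive angles at $z$ sum to at most $\pi$, so $d_z\ge2$. Any $k$ angles sum to at least $\pi$, so $d_z\le k$.

Group the unknowns $c_e$ by the upper endpoint of $e$. Then (C.3) is block triangular. The edges descending from $z$ are pairwise nonparallel, and the matrices $\mathbf t_e\otimes\mathbf n_e$ of up to three such edges are linearly independent. The rank of (C.3) is therefore at least

$$\sum_{z\in U}\min(d_z,3)\ge\sum_{z\in U}\Big(2+\frac{d_z-2}{k-2}\Big).$$

Since $\sum_{z\in U}d_z\ge\#\mathcal E-C\#\partial U$ and $\partial U\neq\emptyset$, we obtain

$$\dim\mathbf Z(U)\le\frac{k-3}{k-2}\,(\#\mathcal E-2\#U)+C\#\partial U\le\frac{k-3}{k-2}\,\#U+C\#\partial U .$$

This also holds for limit configurations. The bound on $\delta_*$ follows from (C.1), (C.2), and Corollary 3.3, as in (a). If no angle is below $\pi/4$, then none exceeds $\pi/2$, and we may take $k=4$.

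In each square of a criss-cross mesh, the alternating sum of the four values of $\operatorname{div}\mathbf v$ vanishes for every continuous P1 field [12, 13]. Hence, $n(s)\ge N/4$ for all $s>0$, and $\delta_*\ge1/6$. ∎

### C.4. Proof of (c)

The derivative of the area of $T$ in the direction of a P1 field $\mathbf v$ is $|T|\operatorname{div}\mathbf v|_T$. By generic area rigidity, the divergence has rank at least $\#\mathcal T_U-2\#\partial U$ on $\mathbf V(U)$, except on a null set of vertex positions. Outside that set,

$$\dim\mathbf Z(U)\le b(U):=2\#U+2\#\partial U-\#\mathcal T_U .$$

The patches contain all but $O(R_L)$ triangles, so $\sum_Ub(U)\lesssim R_L$.

Normalize each patch using its unperturbed positions. All its vertices are interior and are therefore perturbed. Their joint law is supported in a compact set of nondegenerate configurations and has a bounded density. Both the set and the bound can be chosen in terms of the type, $\eta$, and the shape regularity.

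As $s\downarrow0$, the configurations in this compact set with $\nu_U(s)>b(U)$ decrease to a null set. Thus, there is $s=s(L,\eta)>0$ such that this event has probability at most $1/L$ for every patch. Since $\nu_U(s)\le2\#U$, (C.1) gives $\mathbb E\,n(s)\lesssim R_L$, with a constant independent of $L$.

Moving one vertex leaves both quadratic forms unchanged on a subspace of bounded codimension, so it changes $n(s)$ by $O(1)$. The bounded differences inequality [11] yields

$$\mathbb P\big(n(s)>\mathbb E\,n(s)+N/L\big)\le e^{-cN/L^2}.$$

These probabilities are summable along the sequence. By the Borel-Cantelli lemma, $\limsup n(s)/N_F\lesssim L^{-1/2}$ almost surely. Let $L\to\infty$ through the integers and apply Corollary 3.3. ∎

### C.5. Proof of (d)

Fix a smooth, nonzero, divergence-free field supported in the unit disc, and rescale it to a disc of radius $r$ inside $\Omega$. For $Ch\le r\le c$, the standard interpolation estimate shows that its P1 interpolant $\mathbf v$ is nonzero and satisfies

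$$\|\operatorname{div}\mathbf v\|\lesssim(h/r)|\mathbf v|_1 .$$

There are at least $cr^{-2}$ such interpolants with disjoint supports. Since $N\simeq h^{-2}$ and $N_\partial\lesssim hN$, (3.4) gives

$$n(s)\ge cs^2N-ChN,\qquad C_2h\le s\le c_2,$$

for suitable constants $c_2,C_2$. Take $s=\min(\beta(S),c_2)$, which is comparable to $\beta(S)$ by (3.2). If $s<C_2h$, the claim is immediate. Otherwise, it follows from $\#S\ge n(s)$. ∎

## References

[1] J. H. Adler, F. J. Gaspar, X. Hu, P. Ohm, C. Rodrigo, and L. T. Zikatanov, *Robust preconditioners for a new stabilized discretization of the poroelastic equations*, SIAM J. Sci. Comput., 42 (2020); arXiv:1905.10353.

[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[3] C. Bernardi and G. Raugel, *Analysis of some finite elements for the Stokes problem*, Math. Comp., 44 (1985), pp. 71–79.

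[4] L. J. Billera, *Homology of smooth splines: generic triangulations and a conjecture of Strang*, Trans. Amer. Math. Soc., 310 (1988), pp. 325–340.

[5] F. Brezzi and M. Fortin, *A minimal stabilisation procedure for mixed finite element methods*, Numer. Math., 89 (2001), pp. 457–491.

[6] D. Bulavka, E. Nevo, and Y. Peled, *Volume rigidity and algebraic shifting*, J. Combin. Theory Ser. B (2025); arXiv:2211.00574.

[7] N. Kechkar and D. Silvester, *Analysis of locally stabilized mixed finite element methods for the Stokes problem*, Math. Comp., 58 (1992), pp. 1–10.

[8] P. Knobloch and L. Tobiska, *Stabilization methods of bubble type for the Q1/Q1-element applied to the incompressible Navier-Stokes equations*, M2AN Math. Model. Numer. Anal., 34 (2000), pp. 85–107.

[9] Q. Hong and J. Kraus, *Parameter-robust stability of classical three-field formulation of Biot's consolidation model*, Electron. Trans. Numer. Anal., 48 (2018), pp. 202–226.

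[10] R. J. Lipton and R. E. Tarjan, *Applications of a planar separator theorem*, SIAM J. Comput., 9 (1980), pp. 615–627.

[11] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics 1989, Cambridge University Press, pp. 148–188.

[12] J. C. Nagtegaal, D. M. Parks, and J. R. Rice, *On numerically accurate finite element solutions in the fully plastic range*, Comput. Methods Appl. Mech. Engrg., 4 (1974), pp. 153–177.

[13] J. Qin, *On the Convergence of Some Low Order Mixed Finite Elements for Incompressible Fluids*, Ph.D. thesis, Pennsylvania State University, 1994.

[14] C. Rodrigo, X. Hu, P. Ohm, J. H. Adler, F. J. Gaspar, and L. T. Zikatanov, *New stabilized discretizations for poroelasticity and the Stokes' equations*, Comput. Methods Appl. Mech. Engrg., 341 (2018), pp. 467–484.

[15] L. L. Schumaker, *Bounds on the dimension of spaces of multivariate piecewise polynomials*, Rocky Mountain J. Math., 14 (1984), pp. 251–264.

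[16] J. Xie and Z. Xu, *Subset selection for matrices with fixed blocks*, Israel J. Math., 245 (2021); arXiv:1903.06350.
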